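\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\real}{\mathbb{R}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{define}{Definition}[section]

\title{A Short Proof of the Iteration Bound for Regularized Hard Thresholding Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized hard thresholding pursuit (RHTP) is a variant of hard thresholding pursuit (HTP) in which the gradient of a decomposable regularizer takes part in choosing the support. The main theorem of Mukhopadhyay and Chakraborty says that, under a restricted isometry condition, RHTP recovers every $K$-sparse vector from noiseless measurements within $cK$ iterations, for an explicit constant $c$. This paper gives a short, self-contained proof under the same hypotheses, with a smaller constant. The proof rests on two observations. After a least squares step, the regularizer only rescales, within fixed limits, the entries that HTP would threshold. Also, the signal energy missed by the selected support is a subset sum of $K$ nonnegative numbers, and such a sum vanishes once it has been halved $K$ times.
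\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, hard thresholding pursuit, regularization, number of iterations, subset sums.
\end{IEEEkeywords}

\section{Introduction}
In compressed sensing, a vector $\bv{x}^\star\in\real^n$ with at most $K$ nonzero entries is to be found from $\bv{y}=\bv{\Phi x}^\star$, where the matrix $\bv{\Phi}\in\real^{m\times n}$ typically has far fewer rows than columns. Under the restricted isometry property, $l_1$ minimization solves this problem~\cite{CT}. So do greedy methods such as CoSaMP~\cite{NT}, subspace pursuit (SP)~\cite{DM} and hard thresholding pursuit (HTP)~\cite{F}, which alternate between identifying a support and estimating the vector on it. Bouchot, Foucart and Hitczenko~\cite[Theorem 5]{BFH} showed that HTP needs only $\mathcal{O}(K)$ iterations, however the magnitudes of the entries of $\bv{x}^\star$ are distributed.

Mukhopadhyay and Chakraborty~\cite{MC} introduced regularized HTP (RHTP), and their main theorem~\cite[Theorem 4.5]{MC} extends this bound to it. Their proof has two parts. The first conjugates the iteration by a nonlinear change of variables, bounds the transformed iterates, and obtains a linear rate from spectral estimates for products of Gram matrices with integrated Jacobians. The second turns the rate into an iteration count by the method of~\cite{BFH}. A further lemma shows how soon the next largest entries of the signal are captured, the support is cut into blocks of comparable magnitude, and the waiting times of the blocks are summed using the concavity of the logarithm. Needell and Tropp~\cite{NT} use a similar decomposition. Satpathi and Chakraborty~\cite{SC} obtain the capture lemma for SP directly from the decay of the missed energy, but still finish with the block argument of~\cite{BFH}.

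In this paper both parts are replaced. The change of variables gives way to an entrywise comparison with HTP (Lemma~\ref{lem:compare}), which is one use of the mean value theorem. The capture lemma and the block decomposition give way to an elementary fact about subset sums (Lemma~\ref{lem:sums}). No result of the cited papers is assumed. The theorem concerns noiseless measurements, and the separate results of~\cite{MC} on noise are not treated here.

Several ingredients are borrowed. The missed energy measures progress in~\cite{DM,SC}. The computation in Theorem~\ref{thm:rate} is that of Foucart~\cite[Theorem 3.8]{F}, adapted to a selection that is optimal only up to a factor, as in weak greedy algorithms~\cite{T}. That a least squares iterate and its gradient have disjoint supports is used in~\cite{JTD} and in~\cite{MC} itself. The argument for Lemma~\ref{lem:sums} is the known solution of an olympiad problem~\cite{USAMO}, and geometric sequences of subset sums are a standard tool for the discrete Newton method~\cite{R,GGJ}. What appears to be new is the entrywise reduction of RHTP to HTP, and the use of subset sums to count the iterations of a pursuit algorithm.

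\section{Preliminaries}
The notation is as follows.
\begin{enumerate}
\item A vector is $K$-sparse if it has at most $K$ nonzero entries. The transpose of $\bv{\Phi}$ is $\bv{\Phi}^t$.
\item For $S\subseteq\{1,\dots,n\}$, the vector $\bv{v}_S$ agrees with $\bv{v}$ on $S$ and vanishes on the complement $S^C$.
\item $H_K(\bv{v})$ keeps $K$ entries of $\bv{v}$ of largest magnitude and sets the rest to zero. Ties are broken arbitrarily.
\item A subset sum of $w_1,\dots,w_K$ is a number $\sum_{j\in A}w_j$ with $A\subseteq\{1,\dots,K\}$, possibly empty.
\end{enumerate}

\begin{define}[Restricted Isometry Property]
The constant $\delta_r$ is the least $\delta\ge0$ such that
\[
(1-\delta)\norm{\bv{h}}^2\le\norm{\bv{\Phi h}}^2\le(1+\delta)\norm{\bv{h}}^2
\]
for every $r$-sparse $\bv{h}$. If $\delta_r<1$, then $\bv{\Phi}$ has the restricted isometry property (RIP) of order $r$.
\end{define}

The constants $\delta_r$ are nondecreasing in $r$. A principal submatrix of $\bv{I}-\bv{\Phi}^t\bv{\Phi}$ of order at most $r$ is symmetric with eigenvalues in $[-\delta_r,\delta_r]$. Hence, whenever $|U\cup\supp(\bv{h})|\le r$,
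\begin{equation}\label{eq:rip}
\norm{(\bv{h}-\bv{\Phi}^t\bv{\Phi h})_U}\le\delta_r\norm{\bv{h}}.
\end{equation}

Two elementary lemmas are needed, and each is proved in a few lines in Appendix~\ref{app}. The first counts the iterations. The second serves only to express our rate in the constants of~\cite{MC}.

\begin{lem}\label{lem:sums}
Let $a_0,\dots,a_K$ be subset sums of the same $K$ nonnegative numbers. If $a_{i+1}\le a_i/2$ for $0\le i<K$, then $a_K=0$.
\end{lem}

\begin{lem}\label{lem:const}
If $s\ge1$, $\delta\ge0$ and $\nu=(1-\delta)/s\ge1/3$, then $(1+s^2)\delta^2\le2(1-\nu)^2$.
\end{lem}

\section{The RHTP algorithm}
Table~\ref{tab:rhtp} recalls the algorithm of~\cite{MC}. There $J(\bv{x})=\sum_{j}g_j(x_j)$, and $\bv{\Gamma}$ is diagonal with positive entries $\gamma_1,\dots,\gamma_n$. Each $g_j$ is of class $\mathcal{C}^2$, with $g_j'(0)=0$ and $\gamma_jg_j''<1$. HTP is the case $J=0$, $\mu=1$.

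\begin{table}[t]
\caption{\textsc{Algorithm}: Regularized HTP (RHTP)}
\label{tab:rhtp}
\hrule\smallskip
\textbf{Input:} $\bv{\Phi}$, $\bv{y}$, $K$, $J$, $\bv{\Gamma}$, step size $\mu>0$, starting point $\bv{x}^0$.

\smallskip
\textbf{For} $k=0,1,2,\dots$
\begin{enumerate}
\item $\bv{u}^k=\bv{x}^k+\mu\bv{\Phi}^t(\bv{y}-\bv{\Phi x}^k)-\bv{\Gamma}\nabla J(\bv{x}^k)$
\item $\Lambda^{k+1}=\supp(H_K(\bv{u}^k))$
\item $\bv{x}^{k+1}=\argmin_{\bv{z}:\,\supp(\bv{z})\subseteq\Lambda^{k+1}}\norm{\bv{y}-\bv{\Phi z}}$
\end{enumerate}
\smallskip\hrule
\end{table}

From now on $\bv{\Phi}$ has the RIP of order $3K$, the vector $\bv{x}^\star$ is $K$-sparse with support $\Lambda$, and $\bv{y}=\bv{\Phi x}^\star$. Put $\psi_j(x)=x-\gamma_jg_j'(x)$ and $B=\norm{\bv{y}}/\sqrt{1-\delta_K}$. Let $l\le L<1$ be any constants such that
\begin{equation}\label{eq:lL}
l\le\gamma_jg_j''(x)\le L\quad\text{for all $j$ and all $|x|\le B$.}
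\end{equation}
This includes the choice made in~\cite{MC}, where $l$ and $L$ are the extreme values of the $\gamma_jg_j''$ on intervals $\{x:|\psi_j(x)|\le E_j\}$ with $E_j\ge B\max_{|x|\le B}\psi_j'(x)$. Those intervals contain $[-B,B]$, because $\psi_j(0)=0$ and $\psi_j'>0$.

\section{Theoretical results}
Throughout this section we assume the hypothesis of~\cite[Theorem 4.5]{MC}, namely
\begin{equation}\label{eq:hyp}
\frac{(1-\frac1{\sqrt3})(1-l)}{1-\delta_{3K}}<\mu<\frac{(1-L)^2}{(1-l)(1+\delta_{2K})}.
\end{equation}
With $s=(1-l)/\mu$, the constants of~\cite{MC} read
\[
\mu'_r=1-\frac{1-\delta_r}{s},\qquad
\rho_{3K}=\frac{\sqrt2\,\mu'_{3K}}{\sqrt{1-(\mu'_{2K})^2}}.
\]
The upper bound in~\eqref{eq:hyp} gives $\mu<1-L$, and so $s>1$. The lower bound says that $\mu'_{3K}<1/\sqrt3$. Therefore
\begin{equation}\label{eq:chain}
\delta_{2K}<\mu'_{2K}\le\mu'_{3K}<1/\sqrt3,\qquad 0<\rho_{3K}<1.
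\end{equation}

\subsection{Convergence rate analysis}
Call $\bv{x}^k$ \emph{fitted} if it is the least squares solution on a set $\Lambda^k$ of at most $K$ indices. Every iterate with $k\ge1$ is fitted, and so is $\bv{x}^0=\bv{0}$, with $\Lambda^0=\emptyset$. For a fitted iterate define
\[
\bv{v}^k=\bv{x}^k+\bv{\Phi}^t(\bv{y}-\bv{\Phi x}^k),\qquad
\varepsilon_k=\norm{\bv{x}^\star_{\Lambda\setminus\Lambda^k}}^2 .
\]
Thus $\bv{v}^k$ is the vector that HTP would threshold, and $\varepsilon_k$ is the missed energy. The regularizer enters the proof only through the next lemma.

\begin{lem}\label{lem:compare}
If $\bv{x}^k$ is fitted, then $\bv{v}^k$ agrees with $\bv{x}^k$ on $\Lambda^k$, and
\begin{equation}\label{eq:compare}
\mu|v_j^k|\le|u_j^k|\le s\mu|v_j^k|\quad\text{for all } j.
\end{equation}
\end{lem}

\begin{proof}
The vector $\bv{\Phi x}^k$ is the orthogonal projection of $\bv{y}$ onto the span of the columns indexed by $\Lambda^k$. So $\bv{\Phi}^t(\bv{y}-\bv{\Phi x}^k)$ vanishes on $\Lambda^k$, which is the first claim. Also $\norm{\bv{\Phi x}^k}\le\norm{\bv{y}}$, so $\norm{\bv{x}^k}\le B$ by the RIP.

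If $j\notin\Lambda^k$, then $x_j^k=0$ and $u_j^k=\mu v_j^k$. If $j\in\Lambda^k$, then $v_j^k=x_j^k$ and $u_j^k=\psi_j(x_j^k)$. By the mean value theorem and~\eqref{eq:lL}, this equals $d\,v_j^k$ for some $d\in[1-L,1-l]\subseteq[\mu,s\mu]$.
\end{proof}

\begin{thm}\label{thm:rate}
If $\bv{x}^k$ is fitted, then $\varepsilon_{k+1}\le\rho_{3K}^2\,\varepsilon_k$.
\end{thm}

\begin{proof}
Write $S=\Lambda^k$, $T=\Lambda^{k+1}$, $\bv{u}=\bv{u}^k$, $\bv{v}=\bv{v}^k$, and
\[
\bv{h}=\bv{x}^\star-\bv{x}^k,\qquad
\bv{\xi}=\bv{x}^\star-\bv{v}=\bv{h}-\bv{\Phi}^t\bv{\Phi h}.
\]
The vector $\bv{h}$ is supported in $S\cup\Lambda$. It equals $\bv{\xi}$ on $S$ by Lemma~\ref{lem:compare}, and it equals $\bv{x}^\star$ on $S^C$. So~\eqref{eq:rip} gives
\begin{equation}\label{eq:est}
\norm{\bv{h}}^2=\norm{\bv{\xi}_S}^2+\varepsilon_k\le\delta_{2K}^2\norm{\bv{h}}^2+\varepsilon_k .
\end{equation}

Since $|\Lambda|\le K$, the choice of $T$ gives $\norm{\bv{u}_\Lambda}\le\norm{\bv{u}_T}$, that is, $\norm{\bv{u}_{\Lambda\setminus T}}\le\norm{\bv{u}_{T\setminus\Lambda}}$. By~\eqref{eq:compare}, and because $\bv{v}=-\bv{\xi}$ outside $\Lambda$,
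\[
\norm{\bv{v}_{\Lambda\setminus T}}\le s\norm{\bv{v}_{T\setminus\Lambda}}=s\norm{\bv{\xi}_{T\setminus\Lambda}} .
\]
Now use $\bv{x}^\star=\bv{\xi}+\bv{v}$, the Cauchy--Schwarz inequality, and~\eqref{eq:rip} with $|S\cup T\cup\Lambda|\le3K$:
\begin{align*}
\norm{\bv{x}^\star_{\Lambda\setminus T}}
&\le\norm{\bv{\xi}_{\Lambda\setminus T}}+s\norm{\bv{\xi}_{T\setminus\Lambda}}\\
&\le\sqrt{1+s^2}\,\norm{\bv{\xi}_{T\cup\Lambda}}
\le\sqrt{1+s^2}\,\delta_{3K}\norm{\bv{h}} .
\end{align*}
Squaring and applying~\eqref{eq:est}, we get
\begin{equation}\label{eq:rate}
\varepsilon_{k+1}\le\frac{(1+s^2)\delta_{3K}^2}{1-\delta_{2K}^2}\,\varepsilon_k .
\end{equation}
By~\eqref{eq:chain}, the denominator is at least $1-(\mu'_{2K})^2$. The numerator is at most $2(\mu'_{3K})^2$, by Lemma~\ref{lem:const} with $\delta=\delta_{3K}$ and $\nu=1-\mu'_{3K}>1-1/\sqrt3>1/3$.
\end{proof}

\subsection{Analysis of the number of iterations}
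The main theorem now follows.

\begin{thm}\label{thm:main}
Let $\bv{x}^\star$ be $K$-sparse, let $\bv{y}=\bv{\Phi x}^\star$, and assume~\eqref{eq:hyp}. Put
\[
p=\left\lceil\frac{\ln2}{\ln(1/\rho_{3K}^2)}\right\rceil,\qquad
c=\frac{\ln(4/\rho_{3K}^2)}{\ln(1/\rho_{3K}^2)} .
\]
Started at $\bv{x}^0=\bv{0}$, or at any other fitted point, RHTP reaches $\bv{x}^\star$ within $pK<cK$ iterations and stays there. Started at an arbitrary point, it does so within $pK+1\le\lceil cK\rceil$ iterations.
\end{thm}

\begin{proof}
Let $\bv{x}^0$ be fitted. Since $\rho_{3K}^{2p}\le1/2$, Theorem~\ref{thm:rate} gives $\varepsilon_{k+p}\le\varepsilon_k/2$ for all $k\ge0$. Each $\varepsilon_k$ is a subset sum of the numbers $(x_j^\star)^2$, $j\in\Lambda$, padded with zeros if $|\Lambda|<K$. Lemma~\ref{lem:sums} with $a_i=\varepsilon_{ip}$ shows that $\varepsilon_{pK}=0$. For every $k\ge pK$ we then have $\varepsilon_k=0$, and $\bv{x}^k=\bv{x}^\star$ by~\eqref{eq:est}.

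For arbitrary $\bv{x}^0$, apply the same argument from $\bv{x}^1$, which is fitted. Finally, $p<1+\ln2/\ln(1/\rho_{3K}^2)<c$. So the integer $pK$ is less than $cK$, and $pK+1\le\lceil cK\rceil$.
\end{proof}

The statement in~\cite{MC} does not specify $\bv{x}^0$. For an arbitrary start the bound $cK$ does have to be rounded up. Take $\bv{\Phi}=\bv{I}_3$, $J=0$, $l=L=0$, $K=1$ and $\mu=0.9$, so that~\eqref{eq:hyp} holds, $\rho_{3K}^2=2/99$ and $c<2$. For $\bv{x}^\star=(1,0,0)^t$ and $\bv{x}^0=(0,10,0)^t$ we get $\bv{u}^0=(0.9,1,0)^t$, and hence $\bv{x}^1=\bv{0}\ne\bv{x}^\star$.

The proof also gives a little more than was claimed. The upper bound in~\eqref{eq:hyp} was used only through $\mu<1-L$, and may be replaced by that condition. Inequality~\eqref{eq:rate} needs only $\mu\le1-L$, so it applies to HTP itself with $s=1$. When $\delta_{3K}\le1/\sqrt5$ its factor is at most $1/2$, and HTP started at $\bv{0}$ recovers every $K$-sparse vector within $K$ iterations. For comparison, the constant $c$, which comes from~\cite{BFH}, equals $3$ when $\rho_{3K}^2=1/2$.

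\appendices
\section{Proofs of the lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:sums}}
Order the numbers as $w_1\le\dots\le w_K$, and put $W_j=w_1+\dots+w_j$, with $W_0=0$. We show by induction that $a_i\le W_{K-i}$. This is clear for $i=0$. Suppose that $a_i\le W_j$, where $j=K-i\ge1$, but that $a_{i+1}>W_{j-1}$. Then the sum $a_{i+1}$ contains a term of index at least $j$, so $a_{i+1}\ge w_j$. Hence
\[
2a_{i+1}>W_{j-1}+w_j=W_j\ge a_i,
\]
a contradiction. Taking $i=K$ gives $a_K=0$. \qed

\subsection{Proof of Lemma~\ref{lem:const}}
Since $\delta=1-\nu s\le1-s/3$,
\[
\delta(1+s)\le\Bigl(1-\frac s3\Bigr)(1+s)=\frac{4-(s-1)^2}{3}\le4\nu .
\]
Consequently,
\begin{align*}
(1+s^2)\delta^2&=2\delta^2+\delta(s-1)\cdot\delta(1+s)\\
&\le2\delta^2+4\delta\nu(s-1)\le2\bigl(\delta+\nu(s-1)\bigr)^2,
\end{align*}
and $\delta+\nu(s-1)=1-\nu$. \qed

\end{document}
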